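\documentclass[10pt,letterpaper,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iopt}{\bar I^{(opt)}}

\begin{document}

\title{A short proof of the factor-two accuracy bound for adaptive qudit tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pereira \textit{et al.} showed that adaptive projective measurements can estimate a $d$-dimensional quantum state with an asymptotic mean infidelity below twice the Gill-Massar bound. Their argument evaluates the classical and quantum Fisher information matrices and takes the Cram\'er-Rao bound to be saturated. We obtain the same constant, for the same measurements, from one elementary identity: every observable splits into measured parts whose squares add up to the diagonal of its square. The proof needs no Gell-Mann coordinates, Fisher matrices, or likelihood theory. It also accounts for the error of the preliminary estimate and covers states of every rank.
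\end{abstract}

\maketitle

{\it Introduction.---} The state of a qudit has $d^2-1$ real parameters, and the measurements best suited to different parameters are incompatible. When copies are measured one at a time, the cost of this incompatibility is quantified by the Gill-Massar bound \cite{GM}, which adaptive tomography attains for qubits \cite{GM,Hou}. For arbitrary $d$, Pereira \textit{et al.} \cite{HAQT} proposed high-accuracy quantum tomography (HAQT) and showed that it misses the bound by a factor smaller than two. They expand the state in Gell-Mann operators, compute three blocks of each of two Fisher matrices, compare and invert these matrices, and identify the covariance of the estimate with the inverse Fisher matrix. The calculation is done for a full-rank state that is infinitesimally close to the preliminary estimate.

Here, we replace this calculation with a direct variance bound. If the HAQT bases are aligned with the state and each is measured $n$ times, then every observable of zero mean is estimated at least as well as if it had itself been measured $n$ times. The infidelity is, to leading order, a sum of squared errors of at most $d^2-1$ such observables, so the result follows by counting terms.

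Several ingredients come from earlier work. The bases and their adaptive use are those of Ref.~\cite{HAQT}. Reading matrix entries directly from such bases is done in Refs.~\cite{FO,Wang}, and splitting a Hermitian matrix along matchings is familiar from Hamiltonian simulation \cite{Berry}. The idea that aligned measurements have little noise where the infidelity is most sensitive underlies Refs.~\cite{Mahler,AQT,FO,Xiao}. These establish scaling laws, in Ref.~\cite{Xiao} an $O(1/N)$ law for every spectrum, whereas our concern is the constant. We also use eigenvalue thresholding \cite{BGK} and H\"ubner's expansion of the infidelity \cite{Hubner}. The latter is quoted in Ref.~\cite{HAQT} as well, and we include a proof for completeness.

{\it High-accuracy quantum tomography.---} Let $\tilde\rho$ be an estimate of $\rho$ obtained from $N$ copies. Its infidelity and mean infidelity are
\begin{equation}
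I(\rho,\tilde\rho)=1-\Big(\Tr\sqrt{\sqrt\rho\,\tilde\rho\sqrt\rho}\Big)^2,
\quad \bar I(\rho)=\E\, I(\rho,\tilde\rho).
\end{equation}
HAQT employs $M$ bases, with $M=2d-1$ for even $d$ and $M=2d$ for odd $d$. The Gill-Massar bound and the HAQT factor are
\begin{equation}
\Iopt=\frac{(d^2-1)(d+1)}{4N},\qquad \alpha_d=\frac{M}{d+1}<2 .
\end{equation}
We will prove that, \textit{for every $d\ge2$ and every state $\rho$, the protocol described below satisfies}
\begin{equation}
\bar I(\rho)\le[\alpha_d+o(1)]\,\Iopt\qquad(N\to\infty),
\label{main}
\end{equation}
\textit{and that $\bar I(\rho)\ge[1-o(1)]\,\Iopt$ if $\rho$ has full rank.} This is the result of Ref.~\cite{HAQT}, with its asymptotic meaning written out. Throughout, $\|\cdot\|$ is the Hilbert-Schmidt norm, $\Var(H)=\Tr(\rho H^2)-(\Tr\rho H)^2$, and constants in $O(\cdot)$ depend only on $d$ and $\rho$.

The bases come from the schedule of a round-robin tournament. Fix an orthonormal frame $|0\rangle,\dots,|d-1\rangle$, and let $m$ be whichever of $d-1$ and $d$ is odd. In round $s=0,\dots,m-1$, pair the distinct indices $j,k<m$ with $j+k\equiv2s\pmod m$. Among the indices below $m$ this leaves out only $s$, which for even $d$ is paired with $d-1$. Since $2$ is invertible modulo $m$, every pair occurs in exactly one round. Each round gives a real basis and an imaginary basis, formed respectively by the vectors
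\begin{equation}
\frac{|j\rangle\pm|k\rangle}{\sqrt2}\qquad\text{and}\qquad
\frac{|j\rangle\pm i|k\rangle}{\sqrt2}
\end{equation}
of its pairs. For odd $d$, both are completed by $|s\rangle$. For even $d$, the frame itself is one further basis. These are the $M$ bases ${\cal B}_b$ of Ref.~\cite{HAQT}.

Now write any Hermitian $H$ as a matrix in the frame, and distribute its entries among the bases. For $j\ne k$, give $\operatorname{Re}H_{jk}$ to the real basis and $i\operatorname{Im}H_{jk}$ to the imaginary basis of the round that pairs $j$ with $k$. Give $H_{jj}$ to the real basis of round $j$ if $d$ is odd, and to the frame if $d$ is even. The matrix $H_b$ received by ${\cal B}_b$ is a direct sum of real scalars and real multiples of $\sigma_x$ or $\sigma_y$, and ${\cal B}_b$ is an eigenbasis of it. Its square is diagonal in the frame, with entries $\sum_k|(H_b)_{jk}|^2$. Summing these over $b$ gives $\sum_k|H_{jk}|^2=(H^2)_{jj}$. Hence
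\begin{equation}
\sum_bH_b=H,\qquad \sum_bH_b^2=\diag(H^2),
\label{key}
\end{equation}
where $\diag$ deletes the off-diagonal entries in the frame. This identity is the core of the proof.

Measure each basis on $n$ copies. This provides $n$ samples of each $H_b$. The sum over $b$ of the sample means is linear in $H$, so it equals $\Tr(HR)$ for a Hermitian matrix $R$ determined by the data. Explicitly, $R_{jj}$ is an observed frequency, and the real and imaginary parts of $R_{jk}$ are half-differences of two frequencies. Let $X=R-\rho$. By Eq.~\eqref{key} and the independence of the samples, $\E X=0$ and
\begin{equation}
n\,\E(\Tr HX)^2=\sum_b\Var(H_b)\le\Tr[\rho\diag(H^2)].
\label{var}
\end{equation}
The right side equals $\Tr[\diag(\rho)H^2]$. Suppose that the frame diagonalizes a Hermitian matrix $\rho_0$. Since $\diag(\rho)$ is the diagonal matrix nearest to $\rho$, we have $\|\diag(\rho)-\rho\|\le\|\rho_0-\rho\|$, and therefore
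\begin{equation}
n\,\E(\Tr HX)^2\le\Tr(\rho H^2)+\|H^2\|\,\|\rho_0-\rho\| .
\label{adapted}
\end{equation}
No eigenvectors have been compared, so degenerate spectra need no separate treatment.

The protocol is the following. First, measure each basis of a fixed frame on $n_0$ copies, and call the resulting linear estimate $\rho_0$. Second, take an eigenbasis of $\rho_0$ as the frame and obtain $R$ from $n=\lfloor N/M\rfloor-n_0$ copies per basis. Finally, set to zero the eigenvalues of $R$ that do not exceed $n^{-1/4}$, and normalize the trace to get $\tilde\rho$. If no eigenvalue survives, output the maximally mixed state. As usual in two-stage estimation \cite{GM}, we take $n_0\to\infty$ and $n_0/N\to0$.

To pass from variances to the infidelity, we use H\"ubner's expansion in the following form. \textit{If $\rho$ has rank $r$, there are $\nu=d^2-(d-r)^2-1$ observables $G_a$, with $\Tr(\rho G_a)=0$ and $\Tr(\rho G_a^2)=1$, such that all states $\sigma$ of rank $r$ near $\rho$ satisfy}
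\begin{equation}
I(\rho,\sigma)=\frac14\sum_{a=1}^{\nu}(\Tr G_a\sigma)^2+O(\|\sigma-\rho\|^3).
\label{squares}
\end{equation}
The constant in Eq.~\eqref{main} is now visible. For $\rho_0=\rho$, Eq.~\eqref{adapted} bounds the mean squared error of each $G_a$ by $1/n\simeq M/N$, and there are at most $d^2-1$ of them. What remains is to verify the known formula \eqref{squares} and to control the remainders.

To verify Eq.~\eqref{squares}, let $\Pi$ project onto the kernel of $\rho$, so that $\Pi=0$ at full rank. The Hermitian matrices with $\Pi H\Pi=0$ form a real space of dimension $\nu+1$, on which $\langle G,H\rangle=\operatorname{Re}\Tr(\rho GH)$ is an inner product. Choose the $G_a$ to complete the unit vector $1-\Pi$ to an orthonormal basis. They have zero mean because $\langle1-\Pi,H\rangle=\Tr(\rho H)$. On all Hermitian matrices, consider the map
\begin{equation}
K\mapsto(1+K)(\rho+\Pi K\Pi)(1+K).
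\end{equation}
In an eigenbasis of $\rho$, with eigenvalues $\lambda_j$, its derivative at $K=0$ multiplies $K_{jk}$ by $\lambda_j+\lambda_k$, or by $1$ if this sum vanishes. By the inverse function theorem, $\sigma$ is the image of some $K=O(\|\sigma-\rho\|)$, and $T=1+K$ is positive definite. Equality of the ranks forces $\Pi K\Pi=0$, which gives the standard representation $\sigma=T\rho T$ \cite{FC}. Then $\sqrt\rho\,\sigma\sqrt\rho=(\sqrt\rho\,T\sqrt\rho)^2$ and $\Tr(\rho T^2)=1$, so
\begin{equation}
I(\rho,\sigma)=\Var(T)=\Var(K)=\sum_a\langle G_a,K\rangle^2
\end{equation}
by Parseval's identity. Since $\Tr(G_a\sigma)=2\langle G_a,K\rangle+O(\|K\|^2)$, Eq.~\eqref{squares} follows.

{\it Results.---} We first check that turning $R$ into a state has no effect at leading order. Given the frame, the real and imaginary parts of each $X_{jk}$ are averages of $n$ independent centered variables in $[-1,1]$. By Hoeffding's inequality \cite{Hoeffding}, each exceeds $t$ in modulus with probability at most $2e^{-nt^2/2}$. Uniformly in the frame, $\E\|X\|^3$ and $\Pr(\|X\|>n^{-1/4})$ are therefore both $O(n^{-3/2})$. In the same way, $\E\|\rho_0-\rho\|=O(n_0^{-1/2})$.

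Let $n$ be so large that the nonzero eigenvalues of $\rho$ exceed $2n^{-1/4}$, and suppose that $\|X\|\le n^{-1/4}$. By Weyl's inequality, the ordered eigenvalues of $R$ and $\rho$ differ by at most $\|X\|$. Hence exactly $r$ eigenvalues survive, and the discarded part $Z$ of $R$ is $O(\|X\|)$. At full rank it is simply zero. In general, $RZ=Z^2$ gives $\rho Z=Z^2-XZ=O(\|X\|^2)$. Thus $Z=\Pi Z\Pi+O(\|X\|^2)$, and $\Tr(G_aZ)=O(\|X\|^2)$ because $\Pi G_a\Pi=0$. Consequently, $\tilde\rho=(\rho+X-Z)/[1+\Tr(X-Z)]$ has rank $r$, lies within $O(\|X\|)$ of $\rho$, and satisfies $\Tr(G_a\tilde\rho)=\Tr(G_aX)+O(\|X\|^2)$.

We apply Eq.~\eqref{squares} on this event, and use the boundedness of $I$ and $X$ on its complement, to obtain
\begin{equation}
\bar I(\rho)=\frac14\sum_{a=1}^{\nu}\E(\Tr G_aX)^2+O(n^{-3/2}).
\label{risk}
\end{equation}
The $G_a$ depend only on $\rho$. We may therefore use Eq.~\eqref{adapted} with $H=G_a$, conditionally on the first stage, and then average over $\rho_0$. This yields
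\begin{equation}
\bar I(\rho)\le\frac{\nu}{4n}\Big[1+O\big(n_0^{-1/2}+n^{-1/2}\big)\Big].
\label{final}
\end{equation}
Since $\nu\le d^2-1$, $Mn/N\to1$, and $M(d^2-1)/(4N)=\alpha_d\Iopt$, the proof of Eq.~\eqref{main} is complete.

The companion lower bound at full rank is due to Gill and Massar \cite{GM}, and for this protocol it is a dimension count. Fix the frame. The zero-mean observables that are diagonal in ${\cal B}_b$ form a space of dimension $d-1$, which contains $C_{ab}=(G_a)_b-\Tr[\rho(G_a)_b]$. The orthogonal projection $\pi_b$ onto this space obeys $\sum_a\langle\pi_bG_a,\pi_bG_a\rangle=d-1$. From $G_a=\sum_bC_{ab}$ and the Cauchy-Schwarz inequality,
\begin{align}
\nu^2&=\Big(\sum_{a,b}\langle\pi_bG_a,C_{ab}\rangle\Big)^2\nonumber\\
&\le M(d-1)\sum_{a,b}\Var[(G_a)_b].
\end{align}
With $\nu=d^2-1$ and $Mn\le N$, Eq.~\eqref{risk} and the equality in Eq.~\eqref{var} give $\bar I(\rho)\ge\Iopt-O(N^{-3/2})$. For qubits $\alpha_2=1$, and the two bounds meet.

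Although it was not needed above, the Fisher-matrix inequality ${\cal I}\ge{\cal J}/M$ of Ref.~\cite{HAQT} also follows at once from Eq.~\eqref{key}. Let $\rho$ have full rank and be diagonal in the frame, and take any tangent direction $\dot\rho=(L\rho+\rho L)/2$ with $L$ Hermitian. Let $p_{bv}$ and $\ell_{bv}$ be the probability and the eigenvalue of $L_b$ associated with $v\in{\cal B}_b$. In this direction, the classical and quantum Fisher informations per copy are ${\cal I}=M^{-1}\sum_{b,v}\dot p_{bv}^2/p_{bv}$ and ${\cal J}=\Tr(\rho L^2)=\Tr(\dot\rho L)$. By the Cauchy-Schwarz inequality,
\begin{equation}
{\cal J}^2=\Big(\sum_{b,v}\ell_{bv}\dot p_{bv}\Big)^2
\le M{\cal I}\sum_b\Tr(\rho L_b^2)=M{\cal I}{\cal J}.
\end{equation}
Thus the guarantee of Ref.~\cite{HAQT} for any estimator that saturates the Cram\'er-Rao bound is recovered as well.

{\it Conclusions.---} The accuracy of HAQT follows from the identity \eqref{key}. The factor $M$ is the cost of dividing the ensemble among the bases, and the factor $d^2-1$ is the number of squares in the infidelity. An explicit estimate, computed from observed frequencies by one diagonalization in each stage, achieves the bound. For a state of rank $r$, which need not be known in advance, Eq.~\eqref{final} improves $d^2-1$ to $2dr-r^2-1$. As in Ref.~\cite{HAQT}, these statements concern a fixed state and a large ensemble. We do not claim that the remainders are uniform as a nonzero eigenvalue approaches zero.

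\begin{thebibliography}{99}
\bibitem{GM} R. D. Gill and S. Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{Hou} Z. Hou, H. Zhu, G.-Y. Xiang, C.-F. Li, and G.-C. Guo, npj Quantum Inf. \textbf{2}, 16001 (2016).
\bibitem{HAQT} L. Pereira, D. Mart\'inez, G. Ca\~nas, E. S. G\'omez, S. P. Walborn, G. Lima, and A. Delgado, \textit{High-accuracy adaptive quantum tomography for high-dimensional quantum systems}, arXiv:2009.04791.
\bibitem{FO} S. T. Flammia and R. O'Donnell, \textit{Quantum chi-squared tomography and mutual information testing}, arXiv:2305.18519.
\bibitem{Wang} Y. Wang, H. Jiang, Y. Liu, and K. Li, \textit{Direct measurement of density matrices via dense dual bases}, arXiv:2409.03435.
\bibitem{Berry} D. W. Berry, G. Ahokas, R. Cleve, and B. C. Sanders, Commun. Math. Phys. \textbf{270}, 359 (2007).
\bibitem{Mahler} D. H. Mahler, L. A. Rozema, A. Darabi, C. Ferrie, R. Blume-Kohout, and A. M. Steinberg, Phys. Rev. Lett. \textbf{111}, 183601 (2013).
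\bibitem{AQT} L. Pereira, L. Zambrano, J. Cort\'es-Vega, S. Niklitschek, and A. Delgado, Phys. Rev. A \textbf{98}, 012339 (2018).
\bibitem{Xiao} S. Xiao \textit{et al.}, \textit{Unified formalism and adaptive algorithms for optimal quantum state, detector and process tomography}, arXiv:2509.05988.
\bibitem{BGK} C. Butucea, M. Gu\c{t}\u{a}, and T. Kypraios, New J. Phys. \textbf{17}, 113050 (2015).
\bibitem{Hubner} M. H\"ubner, Phys. Lett. A \textbf{163}, 239 (1992).
\bibitem{FC} C. A. Fuchs and C. M. Caves, Open Syst. Inf. Dyn. \textbf{3}, 345 (1995).
\bibitem{Hoeffding} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\end{thebibliography}

\end{document}
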